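# The Peak of the Function Space of Deep-Learning Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which reference function is surrounded by the largest volume of weights in a deep network. The networks have $N$ uniform binary inputs, $N$ outputs, and $L$ layers of $N$ unbiased sign neurons with independent Gaussian weights. For every fixed error $\varepsilon<1/2$ and every depth $2\le L\le N^{o(1)}$, we determine the logarithm of the largest volume to leading order, including the constant. It is attained by the function that copies one input bit to all outputs. At fixed depth the log-volume is an explicit multiple of $-N^{1+1/L}$. The benefit of depth ends at $L\approx2.886\ln N$, beyond which the log-volume stays at about $-0.611\,N\ln N$. When the depth grows within this range, the same quantity locates an all-or-nothing transition in finite-temperature Gibbs learning from single output bits.

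---

Random weights induce a very uneven distribution on the functions that a network computes, and the volume of weights near a target governs how many examples are needed to learn it [1,2]. Li and Saad [3] estimated this volume for deep sign networks with $N$ outputs by perturbing the weights of a random reference network. Their entropy scales with the number of weights, $LN^2$, and their learning curves require many examples per weight. They suggested that successful learning from fewer examples takes place in a small, atypical part of function space. Their construction leaves a question open: over all reference functions, how large can the volume be?

Earlier work treats other regimes. With a fixed number of input bits, infinitely wide sign networks become uniform over odd Boolean functions as the depth grows [4]. Large deviation principles are available for a fixed number of input patterns [5,6]. Lower bounds on the volume follow from embedding a narrow teacher [7], and in the mean-field scaling the log-volume has been related to network size up to polynomial losses [8]. Closest to our question, Rubin, Davidovich and Ringel [9] predict scaling exponents of such prior probabilities heuristically, by comparing a few patterns of feature learning. Comparing patterns does not exclude a cheaper mechanism, and this is the main difficulty. Sign networks are chaotic, and the volume depends on all $2^N$ inputs.

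In this Letter we find the maximum and prove matching bounds. The upper bound holds for every reference function and follows the large eigenvalues of an overlap matrix from layer to layer. A related split of kernels into large directions and a bulk appears in [8]. The lower bound combines the two patterns called specialization and Gaussian feature learning in [9]. Complete proofs are in the Supplemental Material.

*Densely connected networks.*—We use the noiseless continuous-weight model of [3]. The input $s^0=x$ is uniform on $\{-1,1\}^N$, and

$$s^l=\operatorname{sgn}\big(W^ls^{l-1}/\sqrt N\big),\qquad l=1,\dots,L,$$

where the $N\times N$ matrices $w=(W^1,\dots,W^L)$ have independent standard Gaussian entries. A reference function is any map $g:\{-1,1\}^N\to\{-1,1\}^N$. The error and the volume are

$$d(w,g)=\mathbb E_x\,\frac1N\#\{i:s^L_i\ne g_i(x)\},\qquad \Omega_g(\varepsilon)=\mathbb P\big[d(w,g)\le\varepsilon\big].$$

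Thus $\Omega_g$ counts all weights with error at most $\varepsilon$, whether or not they are close to a reference network. We call $g_*(x)=(x_1,\dots,x_1)$ the *copy function*.

*The largest volume.*—Let $H$ be the standard Gaussian tail function and define $z>0$ by $H(z)=\varepsilon$. Put

$$\psi(a)=1-2H(a),\qquad J(b)=b-1-\ln b,\qquad \kappa=\max_{a>0}\frac{\psi(a)^2}{\ln(1+a^2)}\approx0.673 .$$

The ratio tends to $2/\pi<\kappa$ as $a\to0$, and its maximum is at $a\approx0.92$. Finally, let

$$F(M)=\min_{1\le\ell\le L}\ \ell\,J\Big(\frac\pi2M^{1/\ell}\Big),\qquad c_\varepsilon=\frac{4z^2}{\pi^2\kappa},\qquad R=\frac N2F(c_\varepsilon N),\tag{1}$$

where $\ell$ is an integer.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$, and let $L=L(N)\ge2$ satisfy $\ln L/\ln N\to0$. Then, as $N\to\infty$,*

$$-\ln\max_g\Omega_g(\varepsilon)=(1+o(1))R,\qquad -\ln\Omega_{g_*}(\varepsilon)=(1+o(1))R .$$

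*Fixed depth.*—For fixed $L\ge2$, Eq. (1) gives

$$R\sim\frac L2\Big(\frac\pi2\Big)^{1-2/L}\Big(\frac{z^2}{\kappa}\Big)^{1/L}N^{1+1/L}.\tag{2}$$

The construction explains each factor. A signal carried by one input must be spread over $N$ outputs, so its squared amplitude must grow by a factor of order $N$. At a cost $NK/2$ in log-volume, an interior layer multiplies it by $2K/\pi$. The first layer does slightly better and reaches $\kappa K$, by partly aligning a few neurons with $x_1$. The last layer needs a signal-to-noise ratio $z$. The total cost is smallest when all layers share it equally, a balancing familiar from weight decay in linear networks [10].

Averaging $\Omega_g(\varepsilon)$ over random reference networks gives the probability that two independent networks are within error $\varepsilon$. This lies between $\Omega_{g_*}(\varepsilon/2)^2$ and $\max_g\Omega_g(\varepsilon)$, so it equals $\exp[-\Theta(N^{1+1/L})]$. An entropy of order $N^2$, such as that of [3], is therefore invisible to an annealed average over the reference.

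*Logarithmic depth.*—If $L\to\infty$, the leading order of $R$ does not depend on $\varepsilon$. Let $b_*\approx2.221$ be the solution of $b\ln b=(b-1)\ln(\pi e/2)$ with $b>1$, and let $\lambda_*=1/\ln(2b_*/\pi)\approx2.886$. If $L=N^{o(1)}$ and $L/\ln N\to\lambda\in(0,\infty]$, then

$$\frac{R}{N\ln N}\to\begin{cases}\dfrac\lambda2\,J\Big(\dfrac\pi2e^{1/\lambda}\Big),&\lambda\le\lambda_*,\\[2mm] \dfrac{b_*-1}2\approx0.611,&\lambda\ge\lambda_*.\end{cases}\tag{3}$$

A weak signal decays through a typical layer, so even maintaining it has a price, and very slow amplification is wasteful. Beyond the critical depth, the construction finishes amplifying after about $\lambda_*\ln N$ layers and collapses almost all inputs onto two opposite states. The later hidden layers preserve the surviving bit at no cost.

*Learning.*—Consider $P$ independent examples, each consisting of a uniform input $x$, a uniform output index $i$, and the label $g_i(x)$. This is the sampling that produces the factor $(1-\varepsilon)^P$ in [3]. The Gibbs posterior multiplies the prior by $e^{-\beta}$ for each mistake, where $\beta\in(0,\infty)$ is fixed. Set $P_c=R/\ln[2/(1+e^{-\beta})]$.

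**Corollary 2.** *Let $L\to\infty$ with $L=N^{o(1)}$, and fix $\delta>0$ and $\varepsilon\in(0,1/2)$.*

*(i) If $P\le(1-\delta)P_c$, then for every $g$ the posterior mass of $\{d(w,g)\le\varepsilon\}$ tends to $0$ in probability.*

*(ii) If $P\ge(1+\delta)P_c$ and $g=g_*$, this mass tends to $1$ in probability.*

Above the critical depth and for large $\beta$, the threshold is about $0.88\,N\ln N$ examples, although the network has $LN^2$ weights.

In summary, for Gaussian sign networks of depth $2\le L\le N^{o(1)}$, the height of the function-space landscape is given by Eq. (1). It rises with depth until $L\approx2.886\ln N$ and is then constant to leading order. We do not classify all functions that attain it, and we make no claim about training algorithms. Binary weights and larger depths remain open.

---

## Supplemental Material

By passing to subsequences, we may assume that $L$ is fixed or tends to infinity. Write $q=1-2\varepsilon=\psi(z)$ and $\hat x=x/\sqrt N$. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the $L^2$ norm of a function of $x$. Relative entropy with respect to the Gaussian prior is denoted by $\mathrm{KL}$. Constants may depend on $\varepsilon$, and all upper bounds are uniform in $g$.

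We use the Gaussian Hölder inequality of Chen, Dafnis and Paouris [11, Theorem 1(i)]. If a centered Gaussian vector $(h_\mu)$ has covariance $\Sigma\preceq p\operatorname{diag}\Sigma$, then for nonnegative functions $f_\mu$,

$$\mathbb E\prod_\mu f_\mu(h_\mu)\le\prod_\mu\big(\mathbb Ef_\mu(h_\mu)^p\big)^{1/p}.\tag{S1}$$

### A. Probe Inputs and the Spectrum of Overlaps

Take $\gamma\in(0,1/20]$ such that $n=\lfloor\gamma^3N\rfloor\to\infty$. Draw $n$ independent uniform inputs, called probes, and let $s^l_\mu$ be their states. Let $\hat q$ be the overlap of the network with $g$, averaged over probes and outputs.

We define decreasing sets $A_l$ of probes, with $A_0$ containing all of them. Put

$$Q^l=\big(s^l_\mu\cdot s^l_\nu/N\big)_{\mu,\nu\in A_l},\qquad B_l=(1-\gamma)^{-5l}B_0,$$

$$E^l=(Q^l-B_lI)_+,\qquad T_l=\operatorname{tr}E^l,\qquad A_{l+1}=\{\mu\in A_l:E^l_{\mu\mu}\le\gamma\}.$$

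Here $(\cdot)_+$ is the positive part of a symmetric matrix. At most $T_l/\gamma$ probes are removed at step $l$. We choose the absolute constant $B_0\ge1$ so that $T_0=0$ with probability $1-o(1)$, using the standard norm bound for random sign matrices [12].

For each $w$ with $d(w,g)\le\varepsilon$, Hoeffding's inequality gives $\hat q\ge q-\delta$ with probability $1-o(1)$ over the probes. Hence, for fixed $\delta>0$ and large $N$,

$$\Omega_g(\varepsilon)\le2\,\mathbb P[\hat q\ge q-\delta,\ T_0=0].\tag{S2}$$

We may add to the right side any event whose probability over the probes is $1-o(1)$ uniformly in $w$.

Given the past, meaning the probes and the first $l-1$ layers, the fields of the neurons of layer $l$ on $A_{l-1}$ are independent $\mathcal N(0,Q^{l-1})$ vectors. On an enlarged probability space, write them as $y_i+\zeta_i$, with independent Gaussian parts of covariances $E^{l-1}$ and $Q^{l-1}-E^{l-1}$. Define $\chi_l$ by

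$$\frac1N\sum_i|y_i|^2=\chi_lT_{l-1},$$

with $\chi_l=0$ if $T_{l-1}=0$.

**Lemma S1.** *For large $N$, the following hold conditionally on the past.*

*(a) For $\theta\in[0,1)$ and positive $\Lambda\ge\|E^{l-1}\|$,*

$$\mathbb E\exp\frac{\theta N\chi_lT_{l-1}}{2\Lambda}\le(1-\theta)^{-NT_{l-1}/(2\Lambda)}.$$

*In particular, $\mathbb Ee^{\theta N\chi_l/2}\le(1-\theta)^{-N/2}$.*

*(b) There is a variable $e_l\ge0$ with $\mathbb P[e_l>u]\le e^{-Nu/2}$ such that*

$$T_l\le\frac2\pi(1-\gamma)^{-4}\chi_lT_{l-1}+\frac{B_l}\gamma e_l .$$

*(c) At the last layer there is a variable $Z$ with $\mathbb P[Z>\delta]\le e^{-\delta^2nN/(2B_L)}$ such that*

$$\hat q\le\frac1{\gamma n}\sum_{l<L}T_l+\psi\bigg(\sqrt{\frac{\chi_LT_{L-1}}{(1-\gamma)n}}\bigg)+Z .$$

*Proof.* If $E^{l-1}$ has eigenvalues $\omega_k$, the expectation in (a) is $\prod_k(1-\theta\omega_k/\Lambda)^{-N/2}$. The bound follows from the convexity of $u\mapsto-\ln(1-\theta u)$.

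Now condition also on the $y_i$ and restrict all vectors to $A_l$. The covariance of $\zeta_i$ is at most $B_{l-1}I$ and has diagonal at least $1-\gamma$. Let $\sigma_i=\operatorname{sgn}(y_i+\zeta_i)$, $m_i=\mathbb E\sigma_i$ and $p=B_{l-1}/(1-\gamma)$. By (S1) and Hoeffding's lemma,

$$\mathbb Ee^{v\cdot(\sigma_i-m_i)}\le e^{p|v|^2/2}.\tag{S3}$$

Also $|m_{i\mu}|\le\psi(|y_{i\mu}|/\sqrt{1-\gamma})$. Since $\psi(a)\le\sqrt{2/\pi}\,a$ for $a\ge0$,

$$V:=\frac1N\sum_i|m_i|^2\le\frac{2\chi_lT_{l-1}}{\pi(1-\gamma)} .$$

Let $U$ be an $|A_l|\times k$ matrix with $\|U\|\le1$, let $\theta=\gamma/p$, and let $\xi$ be standard Gaussian in $\mathbb R^k$. Linearizing the square and using (S3),

$$\mathbb Ee^{\theta|U^T\sigma_i|^2/2}\le\mathbb E_\xi e^{\sqrt\theta\,\xi\cdot U^Tm_i+\gamma|\xi|^2/2}\le(1-\gamma)^{-k/2}\exp\frac{\theta|m_i|^2}{2(1-\gamma)} .$$

Multiply over $i$ and apply Markov's inequality. Except with probability $e^{-k\gamma^2N/2-Nu/2}$,

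$$\operatorname{tr}U^TQ^lU\le\frac{V+kp}{1-\gamma}+k\gamma p+\frac{up}\gamma .\tag{S4}$$

The unit ball of such matrices has a $\gamma$-net of size at most $(3/\gamma)^{nk}\le e^{0.21k\gamma^2N}$. Since $\gamma^2N\to\infty$, (S4) holds for all $k\ge1$ and all net points, except with probability $e^{-Nu/2}$.

The square root of the left side of (S4) is a seminorm in $U$, so passing from the net to the ball costs a factor $(1-\gamma)^{-2}$. The supremum over the ball is the sum of the $k$ largest eigenvalues of $Q^l$. Using $(1-\gamma)^{-1}+\gamma\le(1-\gamma)^{-2}$, this sum is at most

$$(1-\gamma)^{-3}V+kB_l+uB_l/\gamma .$$

Subtracting $kB_l$ and maximizing over $k$ proves (b).

For (c), let $Z$ be the contribution of the vectors $\sigma_i-m_i$ to $\hat q$. Its tail bound follows from (S3). Each removed probe contributes at most $1/n$. The contribution of the $m_i$ is bounded by Jensen's inequality, since $u\mapsto\psi(\sqrt u)$ is increasing and concave. ∎

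### B. Upper Bound on the Volume at Growing Depth

We first record how $F$ depends on $M$. Let $\varphi(\tau)=J(\frac\pi2e^\tau)/\tau$ for $\tau>0$. Its numerator is convex, positive at $0$, and superlinear. Thus $\varphi$ decreases to a unique minimum and then increases. Differentiation locates the minimum at $\tau_*=1/\lambda_*$, with value $b_*-1$.

The $\ell$th term in $F(M)$ is $\varphi(\ell^{-1}\ln M)\ln M$. Hence, uniformly in $L$ as $M\to\infty$,

$$F(M)=(1+o(1))\,\varphi\big(\max\{\tau_*,L^{-1}\ln M\}\big)\ln M,\tag{S5}$$

and $\ell=\min\{L,\lfloor\lambda_*\ln M\rfloor\}$ is asymptotically optimal. This gives Eq. (3).

Now let $L\to\infty$ and take $\gamma=1/(10L)$, so that $(1-\gamma)^{-5L}\le2$. When $T_0=0$, Lemma S1(b) gives

$$T_l\le\frac{4B_0}\gamma\sum_{j=1}^le_j\prod_{r=j+1}^l\frac{2\chi_r}\pi .$$

Suppose that $\hat q\ge3q/4$ and $Z\le q/4$. By Lemma S1(c), either $\sum_{l<L}T_l\ge\gamma nq/4$ or $\chi_LT_{L-1}\ge(1-\gamma)nq^2/16$. In both cases some block of $\ell=l-j+1\le L$ consecutive layers satisfies

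$$e_j\chi_{j+1}\cdots\chi_l\ge b^\ell,\qquad b=\frac\pi2M^{1/\ell},\qquad M=\frac{cN}{L^7},$$

for a constant $c>0$. By the arithmetic–geometric mean inequality, these $\ell$ variables sum to at least $\ell b$.

Each such variable $X$ satisfies $\mathbb Ee^{\theta NX/2}\le(1-\theta)^{-N/2}$ conditionally on the earlier ones. Chernoff's bound with $\theta=1-1/b$ shows that the block has probability at most $e^{-N\ell J(b)/2}$. Summing over blocks and using (S2),

$$\Omega_g(\varepsilon)\le2L^2e^{-NF(M)/2}+2e^{-c'N^2/L^3}.$$

The function $\ln\varphi$ has bounded derivative on $[\tau_*,\infty)$. Moreover, $\ln M\sim\ln N$ and $L^{-1}\ln(N/M)\to0$. Thus (S5) gives $F(M)\sim F(c_\varepsilon N)$. Since $R=N^{1+o(1)}$, the second term is negligible, and $-\ln\Omega_g(\varepsilon)\ge(1-o(1))R$.

### C. The First Layer

At fixed depth, a constant factor in the gain of one layer changes the answer. We therefore need a sharp large deviation bound for a single neuron. In this section $w\in\mathbb R^N$ is standard Gaussian.

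**Lemma S2.** *Let $\kappa'>\kappa$. For all sufficiently large $N$ and every $f$ with $\|f\|\le1$, the variable $Y(w)=\mathbb E_xf(x)\operatorname{sgn}(w\cdot x)$ satisfies*

$$\mathbb P[|Y|\ge y]\le2e^{-Ny^2/(2\kappa')}\qquad\text{for all }y>0 .$$

*Proof.* Let $\nu$ be the prior conditioned on the cone $\{Y\ge y\}$, which we may assume has positive probability. Put $c=\mathrm{KL}(\nu)/N=-N^{-1}\ln\mathbb P[Y\ge y]$. Since $Y$ is odd, it suffices to prove $y^2\le2\kappa'c$. As $y\le1$ and $\kappa>1/2$, we may assume $c\le1$. All error terms below are uniform in $f$ and $y$.

*Step 1: smoothing.* For small $\eta>0$, choose an odd trigonometric polynomial $G$ with $|G|\le1$ and $|G(h)-\operatorname{sgn}h|\le\eta$ on $\eta\le|h|\le1/\eta$. A Fejér mean of a square wave will do. Put $D=\operatorname{sgn}-G$.

For standard Gaussian $h$, the variable $D(h)$ is symmetric and bounded by $2$, and its variance tends to $0$ with $\eta$. Therefore $\mathbb Ee^{uD(h)}\le e^{\omega u^2/2}$ for all $u$, where $\omega=\omega(\eta)\to0$. Indeed, boundedness handles large $|u|$ and the small variance handles bounded $u$.

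The $2^N$ fields $w\cdot\hat x$ have unit variances and a covariance matrix of norm $2^N/N$. Applying (S1) with this value of $p$,

$$\mathbb E\exp\big[u\,\mathbb E_xf(x)D(w\cdot\hat x)\big]\le e^{\omega u^2/(2N)} .$$

The entropy inequality $\mathbb E_\nu X\le\mathrm{KL}(\nu)+\ln\mathbb Ee^X$, optimized over $u$, now gives

$$y\le\mathbb E_\nu\Psi+\sqrt{2\omega c},\qquad \Psi(w):=\mathbb E_xf(x)G(w\cdot\hat x).\tag{S6}$$

*Step 2: small $c$.* Let $b_1=\mathbb EG'(h)=\mathbb EhG(h)$, so that $b_1^2\le2/\pi$. Since $G'$ is even, its Hermite expansion gives

$$\mathbb EG'(w\cdot\hat x)G'(w\cdot\hat x')=b_1^2+O_\eta(\rho^2),\qquad\rho=\hat x\cdot\hat x' .$$

For independent $x,x'$, Bessel's inequality gives $\mathbb Ef(x)f(x')\rho\le1/N$. Also $\mathbb E|f(x)f(x')\rho^3|\le\mathbb E|\rho|^3=O(N^{-3/2})$. Hence

$$\mathbb E|\nabla\Psi|^2\le\frac2{\pi N}+O_\eta(N^{-3/2}).$$

The Hessian of $\Psi$ has norm at most $\sqrt3\sup|G''|/N$, because $\mathbb E(u\cdot x)^4\le3$ for unit vectors $u$.

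Talagrand's transport inequality [13] couples $w\sim\nu$ with a standard Gaussian $w_0$ so that $\mathbb E|w-w_0|^2\le2\,\mathrm{KL}(\nu)=2cN$. Expand $\Psi(w)$ around $w_0$ and use $\mathbb E\Psi(w_0)=0$. With (S6), this gives

$$y\le\sqrt{2c}\,\big(\sqrt{2/\pi}+\sqrt\omega+o(1)\big)+O_\eta(c).$$

Since $\kappa'>2/\pi$, a small choice of $\eta$ proves the claim for all $c\le c_0$, for some $c_0>0$.

*Step 3: $c_0\le c\le1$.* We now take a new, smaller $\eta$, and decompose $\nu$ by stochastic localization [14,15]. For $w\sim\nu$, observe $\sqrt t\,w+\xi$, with independent standard Gaussian noise $\xi$. Let $\nu_t$ be the posterior, with mean $\Delta$ and covariance $\Sigma$. The standard identities for this channel are

$$\frac d{dt}\mathbb E\operatorname{tr}\Sigma=-\mathbb E\operatorname{tr}\Sigma^2,\qquad \mathbb E\,\mathrm{KL}(\nu_t)=\mathrm{KL}(\nu)+\mathcal I,$$

where the mutual information satisfies $\mathcal I\le t\,\mathbb E|w|^2/2$.

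Conditioning on a cone leaves the law of $|w|$ unchanged. Thus $\mathbb E|w|^2=N$, and $|w|^2/N\to1$ in $L^1$. Integrating the first identity, we can choose $t\in[N^{-1/3},2N^{-1/3}]$ with

$$\mathbb E\operatorname{tr}\Sigma^2\le N^{4/3},\qquad \mathbb E\,\mathrm{KL}(\nu_t)\le cN+N^{2/3}.$$

Put $r=w-\Delta$ and $\sigma^2=\operatorname{tr}\Sigma/N$, and let $r'$ be a conditionally independent copy of $r$. The following three quantities tend to $0$ in $L^1$:

$$N^{-2}\sum_jr_j^4,\qquad r\cdot r'/N,\qquad |r|^2/N-\sigma^2 .$$

For the first, $r_j$ is $-\xi_j/\sqrt t$ minus its conditional mean, so $\mathbb Er_j^4\le48/t^2$. For the second, $\mathbb E(r\cdot r')^2=\mathbb E\operatorname{tr}\Sigma^2$. For the third, use $|r|^2=|w|^2-|\Delta|^2-2\Delta\cdot r$ and $\mathbb E|\Delta\cdot r|\le\mathbb E[\,|\Delta|\,\|\Sigma\|^{1/2}]\le N^{5/6}$. These show that $|r|^2/N$ is close in $L^1$ to $1-|\Delta|^2/N$, and hence to its own conditional mean.

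Typical projections of $r$ are therefore Gaussian, by the argument of [16]. For fixed $\theta$ and any vector $v$,

$$\mathbb E_xe^{i\theta v\cdot\hat x}=\prod_j\cos\frac{\theta v_j}{\sqrt N}=e^{-\theta^2|v|^2/(2N)}+O\Big(N^{-2}\sum_jv_j^4\Big).$$

Using this with $v=r$ and $v=r-r'$ and expanding the square, we obtain

$$\mathbb E\,\big\|\mathbb E_{\nu_t}e^{i\theta r\cdot\hat x}-e^{-\theta^2\sigma^2/2}\big\|^2\to0 .$$

Since $G$ is a trigonometric polynomial, $\mathbb E_{\nu_t}G(w\cdot\hat x)$ is close in mean square to $\bar G(x):=\mathbb E_hG(\Delta\cdot\hat x+\sigma h)$.

Let $k=\mathrm{KL}(\nu_t)/N$ and $a^2=|\Delta|^2/(N\sigma^2)$. Gaussians maximize entropy at given mean and total variance, so

$$2k\ge|\Delta|^2/N+J(\sigma^2)\ge\ln(1+a^2).$$

We claim that $\|\bar G\|^2\le2\kappa k+O(\eta)$. This is trivial if $k\ge1$. Otherwise $|\Delta|^2/N\le2$ and $e^{-3}\le\sigma^2\le5$, so replacing $G$ by $\operatorname{sgn}$ changes $\|\bar G\|^2$ by $O(\eta)$. The function $u\mapsto\psi(\sqrt u)^2$ is concave, because its derivative $\psi'(\sqrt u)\,\psi(\sqrt u)/\sqrt u$ decreases. Hence

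$$\mathbb E_x\psi(\Delta\cdot\hat x/\sigma)^2\le\psi(a)^2\le\kappa\ln(1+a^2)\le2\kappa k,$$

which proves the claim.

Averaging over the observation gives $(\mathbb E_\nu\Psi)^2\le2\kappa c+O(\eta)+o(1)$. Since $c\ge c_0$, (S6) now gives $y^2\le2\kappa'c$ for small $\eta$ and large $N$. ∎

**Lemma S3.** *Let $\Gamma=\mathbb E_x\,s^1(s^1)^T$ and $\kappa'>\kappa$. There is $u_0$ such that, for large $N$ and all $u\ge u_0$,*

$$\mathbb P[\|\Gamma\|\ge\kappa'u]\le e^{-Nu/2}.$$

*Proof.* Fix a unit vector $v$, and put $S_j=\sum_{i\le j}v_is^1_i$, viewed as a function of $x$. Let $Y_j=\mathbb E_x[s^1_jS_{j-1}]/\|S_{j-1}\|$, with $Y_j=0$ if $S_{j-1}=0$. Then

$$\|S_j\|^2\le(\|S_{j-1}\|+|v_jY_j|)^2+v_j^2 .$$

Induction gives $\|S_j\|\le\sum_{i\le j}|v_iY_i|+(\sum_{i\le j}v_i^2)^{1/2}$, and so $\|S_N\|\le1+(\sum_jY_j^2)^{1/2}$.

Take $\kappa<\kappa_1<\kappa'$. The function $S_{j-1}$ depends only on the earlier rows of $W^1$. By Lemma S2, used with a constant between $\kappa$ and $\kappa_1$, we have $\mathbb Ee^{NY_j^2/(2\kappa_1)}\le C$ conditionally on those rows. Thus $\sum_jY_j^2\le\kappa_1u'$, except with probability $C^Ne^{-Nu'/2}$.

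Now $\|\Gamma\|^{1/2}=\max_v\|S_N\|$. A $\delta$-net of unit vectors gives

$$\|\Gamma\|^{1/2}\le\frac{1+\sqrt{\kappa_1u'}}{1-\delta},$$

except with probability $(3C/\delta)^Ne^{-Nu'/2}$. Choose $\delta$ small and $u'=u+2\ln(3C/\delta)$. ∎

### D. Upper Bound on the Volume at Fixed Depth

Fix $L\ge2$ and a small constant $\gamma$. Put

$$K=\big[(\pi/2)^{L-2}z^2N/\kappa\big]^{1/L},$$

so that $R\sim NLK/2$. Constants in $O(\gamma)$ depend only on $\varepsilon$ and $L$. Other constants may also depend on $\gamma$.

Define

$$X=\max\Big\{\frac{\|\Gamma\|}{(1+\gamma)\kappa},\sqrt K\Big\},\qquad \Lambda=(1+\gamma)^3\kappa\,\frac nNX .$$

Suppose that $T_0=0$. Then $Q^1$ has the same nonzero eigenvalues as $N^{-1}\sum_\mu s^1_\mu(s^1_\mu)^T$. For each $w$ and $\theta>0$, the matrix Chernoff bound [17] says that the norm of this sum exceeds $u$ with probability at most

$$N\exp\big[-\theta u+(e^\theta-1)n\|\Gamma\|/N\big].$$

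Taking $\theta$ small, the norm is at most $(1+\gamma)n\|\Gamma\|/N+O(\ln N)\le\Lambda$ with probability $1-o(1)$. We may therefore add the condition $\|Q^1\|\le\Lambda$ to (S2), where we take $\delta=\gamma$.

By Lemma S1, except with probability $O(e^{-NLK/2})$ we have $Z\le\gamma$, and $e_l,\chi_l\le2LK$ for all $l$. On this event $T_l=O(K^l)$, so $\sum_{l<L}T_l=o(n)$. Put $\tilde\chi=\chi_2T_1/\Lambda$. Iterating Lemma S1(b) from the second layer gives

$$\frac{\chi_LT_{L-1}}n\le(1+O(\gamma))\Big(\frac2\pi\Big)^{L-2}\frac\kappa N\,X\tilde\chi\,\chi_3\cdots\chi_L+o(1).$$

If $\hat q\ge q-\gamma$, Lemma S1(c) shows that the left side is at least $z^2-O(\gamma)$. Thus $X\tilde\chi\chi_3\cdots\chi_L\ge(1-O(\gamma))K^L$, and therefore

$$X+\tilde\chi+\chi_3+\dots+\chi_L\ge(1-O(\gamma))LK.\tag{S7}$$

Take $\theta=1-\gamma$. Lemma S3 gives $\mathbb Ee^{\theta NX/2}\le e^{o(NK)}$. On the first-layer event $\{\|Q^1\|\le\Lambda,\ T_1=O(K)\}$ we have $T_1/\Lambda=O(\sqrt K)$. Lemma S1(a) then gives the same bound, conditionally on the past, for $\tilde\chi$ and for each later $\chi_l$.

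By Chernoff's bound, (S7) and this first-layer event occur together with probability at most $\exp[-(1-O(\gamma))NLK/2]$. Letting $\gamma\to0$ after $N\to\infty$ proves $-\ln\Omega_g(\varepsilon)\ge(1-o(1))R$.

### E. Networks That Copy One Bit

We construct a law $\nu$ on the weights under which $d(w,g_*)\le\varepsilon$ with probability $1-o(1)$. This suffices because

$$\nu[d(w,g_*)\le\varepsilon]\,\ln\frac1{\Omega_{g_*}(\varepsilon)}\le\mathrm{KL}(\nu)+\ln2 .\tag{S8}$$

**Parameters.** Fix $\delta\in(0,1)$ and put $z'=z+\delta$.

- At fixed depth, set $\ell=L$ and $K_1=t^2=K$.
- At growing depth, set $\ell=\min\{L,\lfloor\lambda_*\ln(c_\varepsilon N)\rfloor\}$ and $K_1=t^2=\sqrt\ell\,K$.

In both cases define $K$ and $\alpha_l>0$ by

$$\alpha_l^2=\kappa K_1(2K/\pi)^{l-1},\qquad t\,\alpha_{\ell-1}=z'\sqrt N .$$

At growing depth this gives $K\sim\frac\pi2(c_\varepsilon N)^{1/\ell}$. In both cases $K_1,t\to\infty$, $K_1=o(N)$, and $\liminf2K/\pi>1$. Hence $\alpha_{\ell-1}^2=o(N)$ and $\sum_{l<\ell}\alpha_l^{-2}=o(1)$.

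Each layer defines a unit vector $u^l$ that does not depend on the input. For $l\ge2$ we change only the law of $v^l=W^lu^{l-1}$. Fix an input, and assume $x_1=1$, since the network is odd. With $a_l=u^l\cdot s^l$,

$$W^ls^{l-1}=a_{l-1}v^l+\sqrt{N-a_{l-1}^2}\,\zeta,\tag{S9}$$

where $\zeta$ is standard Gaussian and independent of $v^l$ and the past. We show that $a_l\ge\alpha_l$ for all $l<\ell$ with high probability.

**The first layer.** Let $a$ attain $\kappa$, and put $\sigma^2=1/(1+a^2)$ and $k=\lceil(1+\delta)K_1/\ln(1+a^2)\rceil$. For $k$ neurons, draw the first weight from $\mathcal N(\sigma a\sqrt N,1)$ and the others from $\mathcal N(0,\sigma^2)$. Each such neuron contributes at most

$$\frac N2\big[\sigma^2a^2+J(\sigma^2)\big]=\frac N2\ln(1+a^2)$$

to the relative entropy, and has mean output $\psi(a)+o(1)$.

Let $u^1$ equal $1/\sqrt k$ on these neurons and zero elsewhere. Then $a_1$ has mean at least $(\sqrt{1+\delta}-o(1))\alpha_1$ and variance at most $1$. So $a_1\ge\alpha_1$ with probability $1-o(1)$.

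**Layers $2$ to $\ell-1$.** Let $b=(1+\delta)K$. Take $v^l=\sqrt b\,\xi$ with $\xi$ standard Gaussian, and put $u^l=\xi/|\xi|$. The relative entropy is $NJ(b)/2$ per layer. If $a_{l-1}\ge\alpha_{l-1}$, then (S9) gives

$$\mathbb E\frac{\xi\cdot s^l}{\sqrt N}=\frac{\sqrt{2b/\pi}\;a_{l-1}}{\sqrt{1+(b-1)a_{l-1}^2/N}}\ge(\sqrt{1+\delta}-o(1))\alpha_l .$$

Here we used monotonicity in $a_{l-1}$ and $b\alpha_{l-1}^2\le\pi\alpha_l^2=o(N)$. The variance of $\xi\cdot s^l/\sqrt N$ is at most $1$. Also $|\xi|^2\le N(1+N^{-1/3})$, except with probability $2N^{-1/3}$.

By Chebyshev's inequality, $a_l\ge\alpha_l$ fails with probability $O(\delta^{-2}\alpha_l^{-2}+N^{-1/3})$. These probabilities sum to $o(1)$, since $\ell=O(\ln N)$.

**Layer $\ell$.** Say that layer $l$ is *aligned at level $t$* if the entries of $v^l$ are independent standard Gaussians conditioned to exceed $t$. We then put $u^l=(1,\dots,1)/\sqrt N$. The relative entropy is $-N\ln H(t)$, which is asymptotic to $Nt^2/2$ as $t\to\infty$. If $a_{l-1}\ge\alpha>0$, the neurons are conditionally independent, and each equals $-1$ with probability at most

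$$H\big(t\alpha/\sqrt{N-\alpha^2}\big).\tag{S10}$$

Align layer $\ell$ at the level $t$ chosen above. With probability $1-o(1)$, its fraction of wrong neurons is at most $H(z')+o(1)<\varepsilon$.

**The remaining layers.** These occur only at growing depth. Align layers $\ell+1$ and $\ell+2$, when present, at level $(\ln N)^{1/4}$.

Since $a_\ell\ge q\sqrt N$, each neuron of layer $\ell+1$ is wrong with probability at most $\rho=\exp(-q^2\sqrt{\ln N}/2)$. By Markov's inequality, the wrong fraction is at most $\sqrt\rho$ with probability $1-o(1)$. Then $a_{\ell+1}^2/(N-a_{\ell+1}^2)\ge1/(16\sqrt\rho)$, so (S10) is $o(1/N)$ at layer $\ell+2$. Thus $s^{\ell+2}=(1,\dots,1)$ with probability $1-o(1)$.

If $L\ge\ell+3$, leave layers $\ell+3,\dots,L-1$ with their prior law. Let $\sqrt N\,u^{L-1}$ be the image of $(1,\dots,1)$ under these layers, and align layer $L$ at level $0$. This costs $N\ln2$ and restores the output $(1,\dots,1)$.

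**Conclusion.** Fix $\varepsilon'\in(H(z'),\varepsilon)$. Uniformly in $x$, the fraction of wrong outputs is at most $\varepsilon'$ with $\nu$-probability $1-o(1)$. Markov's inequality over $x$ gives $\nu[d(w,g_*)\le\varepsilon]\to1$.

By the chain rule for relative entropy,

$$\mathrm{KL}(\nu)\le\frac N2\Big[(1+\delta+o(1))(K_1+t^2)+(\ell-2)J\big((1+\delta)K\big)\Big]+O(N\sqrt{\ln N}).$$

At fixed depth this is at most $(1+O(\delta))R$, by Eq. (2). At growing depth the same bound follows from (S5), because $K_1+t^2=o(\ell J(K))$ and $R$ is at least a constant times $N\ln N$.

Letting $\delta\to0$ in (S8) gives $-\ln\Omega_{g_*}(\varepsilon)\le(1+o(1))R$. Together with Sections B and D, this proves Theorem 1. ∎

### F. The Learning Threshold

Put $v(d)=-\ln[1-(1-e^{-\beta})d]$, so that $P_c=R/v(1/2)$. A network with error $d$ has expected Gibbs weight $e^{-Pv(d)}$. Let $\mathcal Z$ be the partition function.

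*Proof of Corollary 2(i).* Here $P\le N^{1+o(1)}$, so with high probability each output receives at most $N^{1/4}$ examples.

If two states have overlap $\rho$, their overlap in the next layer is an average of $N$ independent signs with mean $\frac2\pi\arcsin\rho$. This mean has modulus at most $2|\rho|/3$ when $|\rho|\le1/2$. By Hoeffding's inequality and a union bound, all overlaps between distinct examples stay within $\pm N^{-1/3}$ in all layers, with probability $1-o(1)$. For most data sets, this holds on a set of hidden weights of prior mass at least $1/2$.

On that set, the fields of an output neuron on its $k$ examples have covariance within $\eta=N^{-1/12}$ of the identity in operator norm. Their density is at least $[(1-\eta)/(1+\eta)]^{k/2}$ times that of $\mathcal N(0,(1-\eta)I)$. Every sign pattern therefore has probability at least $2^{-k}e^{-2\eta k}$, and

$$\mathcal Z\ge\tfrac12\exp\big[-(v(1/2)+2\eta)P\big].$$

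The posterior mass in question is at most $\Omega_g(\varepsilon)/\mathcal Z$, which tends to $0$ by Theorem 1. ∎

*Proof of Corollary 2(ii).* Fix a small $\varepsilon'>0$. The number of mistakes, averaged over $\{w:d(w,g_*)\le\varepsilon'\}$, is a sum of $P$ independent variables in $[0,1]$ with means at most $\varepsilon'$. By Hoeffding's and Jensen's inequalities and Theorem 1, with high probability

$$\mathcal Z\ge\exp\big[-(1+o(1))R-2\beta\varepsilon'P\big].$$

Networks with error in $(\varepsilon,1/2-\varepsilon']$ have expected total weight at most $\exp[-(1-o(1))R-Pv(\varepsilon)]$, again by Theorem 1. Networks with larger error have expected total weight at most $\exp[-Pv(1/2-\varepsilon')]$.

Since $Pv(1/2)\ge(1+\delta)R$, for small $\varepsilon'$ both quantities are exponentially smaller than the lower bound on $\mathcal Z$. Markov's inequality completes the proof. ∎
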